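# Exponential Separations between Pfaffians and Backflow Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We separate two standard architectures for antisymmetric functions of $N$ particles: sums of backflow determinants, as in FermiNet, and Pfaffians. In every dimension $D\ge2$ we construct a function that one small Pfaffian approximates to any accuracy. Sums of analytic backflow determinants need $e^{\Omega(N)}$ terms to achieve constant overlap with it, whatever networks compute their orbitals. For real inputs we prove exponential lower bounds on exact representation by differentiable orbitals.

## 1 Introduction

A fermionic wavefunction changes sign when two particles are exchanged. Most neural wavefunctions enforce this with a sum of *backflow determinants* [3–6], in which the orbitals of each particle depend symmetrically on all the others. A competing design uses the *Pfaffian* of a two-particle function [7–9]. Pfau et al. [4] asked how many backflow determinants are needed. A related question is whether Pfaffians offer anything that a few backflow determinants do not.

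Lower bounds are difficult because every orbital sees the whole configuration through an arbitrary network. Zweig and Bruna [2] proved an exponential lower bound for ordinary Slater determinants, in $L_2$ on the unit torus. They observed that the bound available for backflow [13] is non-constructive and concerns only exact representation.

We prove an explicit exponential lower bound for backflow, in the same norm. The idea comes from an earlier paper of Zweig and Bruna [1] on symmetric networks. There, an orthogonal projection discards all but the quadratic terms of an analytic function of pooled features, and what remains has low rank at any depth. We find projections under which all pooled features become constants. A backflow determinant then turns into a Slater determinant, and a rank argument applies.

**Summary of Contributions**

- We give an explicit exponential separation between one Pfaffian and sums of analytic backflow determinants. It is optimal up to the constant in the exponent.
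- For real inputs, we show that exact representation by differentiable orbitals needs exponentially many determinants. Linearly many suffice with continuous orbitals [11].
- For $D=2$, we show that the number of analytic determinants needed for universality is the Catalan number, up to a factor $N^3$.

## 2 Setup and Main Result

### 2.1 Antisymmetric Architectures

A configuration is a matrix $X\in\mathbb C^{D\times N}$ with columns $x_j$, and $x_{-j}$ denotes the columns other than $x_j$. We call a function *analytic* if it is holomorphic on a neighborhood of the closed unit polydisc. This includes all networks with entire activations. Inner products and norms refer to the uniform probability measure on the unit torus, and $H^2$ is the closure of the polynomials.

**Definition 2.1.** A *backflow orbital* is a function $\phi(x;y_1,\dots,y_{N-1})$ that is symmetric in the $y_i$. The class $\mathrm{BF}_L$ consists of the functions
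$$F(X)=\sum_{l=1}^L\det\big[\phi^l_i(x_j;x_{-j})\big]_{i,j=1}^N$$
with analytic backflow orbitals $\phi^l_i$.

Analytic symmetric (Jastrow) prefactors are included, since they can be absorbed into one orbital. A *Slater determinant* is a single term whose orbitals depend only on $x$.

**Definition 2.2.** A *geminal* is a function with $g(x,y)=-g(y,x)$. For even $N$ we write $\mathrm{Pf}_g(X)=\mathrm{Pf}[g(x_i,x_j)]_{i,j=1}^N$.

### 2.2 Main Result

**Theorem 2.3 (Exponential separation).** Let $D\ge2$ and let $N\ge10^5$ be even. There is an explicit analytic antisymmetric function $G$ with $\|G\|=1$ and the following properties.

- For every $L$,
$$\inf_{F\in \mathrm{BF}_L}\|F-G\|^2\ \ge\ 1-L\,e^{-N/2000}.$$
- For every $\epsilon\in(0,1]$ there is an analytic geminal $g$ with $\|\mathrm{Pf}_g-G\|\le\epsilon$. It is computed by $O(N)$ arithmetic operations, and its constants and its values on the torus are bounded by $\mathrm{poly}(N,1/\epsilon)$.

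**Remark 1.** The lower bound places no restriction on the depth, width or weights of the networks computing the orbitals. The Pfaffian uses neither backflow nor a Jastrow factor.

**Remark 2.** The function $G$ is a sum of at most $2^{N/15}$ Slater determinants, so its true cost is $e^{\Theta(N)}$. The hypothesis $D\ge2$ is necessary, because one analytic determinant suffices when $D=1$ [10].

The method also applies on $\mathbb R^{D\times N}$. There, a *$C^k$ term* means a determinant of complex-valued $C^k$ backflow orbitals, multiplied by any continuous symmetric function.

**Theorem 2.4 (Real inputs).**

(a) For $D\ge3$ and $N=6n$, there is an explicit polynomial geminal $g$ such that $\mathrm{Pf}_g$ is not a sum of fewer than $(3/2)^n$ terms of class $C^2$. For $D=2$ and even $N=17n$, the same holds with $C^5$ terms.

(b) Let $D\ge 2$, $2n\le N$ and $L<D^{n-1}/n^2$. Some smooth, compactly supported antisymmetric function is not a sum of $L$ terms of class $C^1$. If $s>n(1+D/2)$, it is also not a limit, in the Sobolev space $W^{s,2}$, of sums of $L$ smooth backflow determinants.

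## 3 Related Work

### 3.1 Counting Determinants

One determinant is universal if its orbitals may be discontinuous [4, 10]. Ye et al. [11] showed that $DN+1$ determinants with continuous orbitals represent every continuous antisymmetric function. Carleo and Rossi [12] showed that two smooth determinants are dense among antisymmetric functions in $W^{2,2}$ when $D\le3$. By Theorem 2.4(b), the first count becomes exponential once the orbitals have one continuous derivative. The second grows exponentially with the Sobolev order, up to orders proportional to $N$.

The closest work is by Huang, Landsberg and Lu [13], whose parameter counting we also use. For $D=3$ they state that a generic homogeneous antisymmetric polynomial of high degree needs $N^{3N-3}$ determinants with homogeneous polynomial orbitals. Theorem 4.3 shows that $(N+1)^{N-1}$ always suffice, so that bound cannot hold as stated. Their count assumes that the largest family has orbitals of equal degree, whereas our representation puts almost all the degree in one orbital. Our results confirm their qualitative conclusion.

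### 3.2 Separations by Rank

From [1] we take the scheme of a projection lemma followed by a rank lemma, and the use of Blaschke factors to build a bounded target. From [2] we take the flattening of a Pfaffian into a diagonal matrix. The lower bound in [2] holds for arbitrary one-particle orbitals, but permits neither Jastrow factors nor backflow. Flattenings have also given exponential lower bounds on fermionic Gaussian rank [14, 15], again for summands with no backflow.

### 3.3 Diagonal Coinvariants

The quotient of the polynomial ring by the powersums is the diagonal coinvariant ring, which Haiman [16] determined for $D=2$. Garsia and Haiman [17] studied determinants of monomials indexed by a Young diagram, which are killed by the powersum differential operators. The first step of Lemma C.1 is a version of this fact with several centers.

## 4 Warmup: A Single Collision Point

We first examine a backflow determinant near the configuration with every particle at the origin.

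### 4.1 Symmetric Polynomials

The powersums $p_\alpha(X)=\sum_j x_j^\alpha$, for $\alpha\in\mathbb N^D\setminus\{0\}$, generate the algebra of symmetric polynomials [18]. Since $p_\alpha(x_{-j})=p_\alpha(X)-x_j^\alpha$, polynomial backflow orbitals can be written as finite sums
$$\phi_i(x_j;x_{-j})=\sum_\nu P_\nu(X)\,u_{i\nu}(x_j),\qquad P_\nu\text{ symmetric}.\tag{1}$$

Let $I\subset\mathbb C[X]$ be the ideal generated by the $p_\alpha$. For a linear form $\ell$ we have $\prod_j(t-\ell(x_j))\equiv t^N \pmod I$, so $\ell(x_j)^N\in I$. Hence $x_j^\alpha\in I$ whenever $|\alpha|\ge N$, and $\mathbb C[X]/I$ is finite-dimensional. Let $\mu(N,D)$ be the dimension of its antisymmetric part.

**Theorem 4.1 ([19], [16]).** For $D=1$, the quotient $\mathbb C[X]/I$ is the regular representation of $S_N$. For $D=2$ it has dimension $(N+1)^{N-1}$, and $\mu(N,2)=C_N:=\frac1{N+1}\binom{2N}N$.

### 4.2 Projection Lemma

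Let $\mathcal P$ be the orthogonal projection of $H^2$ onto $I^\perp$. Because $I$ is graded and permutation invariant, $I^\perp\cong\mathbb C[X]/I$ as representations of $S_N$.

**Lemma 4.2.** If $F$ is a determinant of polynomial backflow orbitals, then $\mathcal PF=\mathcal P\det[u_i(x_j)]$ for some polynomials $u_i$ of degree less than $N$.

*Proof.* Modulo $I$, replace each $P_\nu$ in (1) by $P_\nu(0)$ and delete the monomials of degree at least $N$. ∎

### 4.3 Counting Determinants

Let $L^*(N,D)$ be the least $L$ for which $\mathrm{BF}_L$ is dense in the antisymmetric part of $H^2$.

**Theorem 4.3.** Every antisymmetric polynomial is a sum of $\mu(N,D)$ polynomial backflow determinants. If it is homogeneous, the orbitals can be taken homogeneous. Moreover,
$$\frac{\mu(N,D)}{N\binom{N+D-1}{D}}\le L^*(N,D)\le\mu(N,D).$$
In particular $C_N/N^3\le L^*(N,2)\le C_N$. Also, $\mu(N,3)\le(N+1)^{N-1}$.

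*Proof.* Choose Slater determinants of monomials $\Delta_1,\dots,\Delta_\mu$ whose classes form a basis of the antisymmetric part of $\mathbb C[X]/I$. A homogeneous antisymmetric polynomial then has the form $\sum_l c_l\Delta_l+\sum_\alpha p_\alpha f_\alpha$, with all terms of the same degree. After antisymmetrizing, each $f_\alpha$ is antisymmetric and of lower degree. Induction gives a representation $\sum_lP_l\Delta_l$ with each $P_l$ symmetric and homogeneous. Absorb $P_l$ into one orbital. General polynomials follow by adding the coefficients $P_l$ over homogeneous components.

For the lower bound, each analytic orbital is the uniform limit of its Taylor polynomials, which retain its symmetry. By Lemma 4.2, $\mathcal P(\mathrm{BF}_L)$ lies in the closure of the image of a polynomial map with $LN\binom{N+D-1}D$ parameters. Such an image cannot be dense in a space of larger dimension.

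For $D=3$, the ring $\mathbb C[X]/I$ is a quotient of the tensor product of the rings for $D=2$ and $D=1$. The sign representation occurs exactly $\dim V$ times in $V\otimes\mathbb C[S_N]$, so the last claim follows from Theorem 4.1. ∎

## 5 Proof Sketch of Main Result

### 5.1 Challenges for an Explicit Target

Parameter counting gives no explicit target and no bound on the error. To obtain these, we need a large matrix of coefficients that survives the projection.

At one collision point, we can fill all monomials of degree less than $k$, the *core*, and put the remaining particles in monomials of degree $k$, the *shell*. However, the shell has only $O(N^{1-1/D})$ elements, too few for a bound $e^{\Omega(N)}$. We therefore use $n=\Theta(N)$ collision points, each with a core and a shell of constant size.

### 5.2 Sketch of Main Result (lower bound)

Fix the number of particles at each point. On the corresponding coefficients, multiplication by a powersum acts as a scalar. So a backflow determinant agrees there with a Slater determinant, although that determinant changes with the particle numbers.

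Group the shell orbitals into $8n$ pairs. The target fills every core and sums over all choices of $m\approx n/2$ pairs. It flattens to a multiple of the identity matrix of size $\binom{8n}m$. This matrix splits into at most $\binom{n+m-1}m$ blocks with fixed particle numbers, and a backflow determinant has rank at most $4^m$ in each block. The total rank is an exponentially small fraction of $\binom{8n}m$.

### 5.3 Sketch of Main Result (upper bound)

The Pfaffian of a sum of orbital pairs expands over all choices of $N/2$ pairs. Giving the shell pairs a small weight suppresses the choices that leave part of a core empty.

## 6 Discussion

Backflow supplies each orbital with symmetric information about the configuration. At a collision, that information is constant to the order at which an antisymmetric function first becomes nonzero. Enlarging the network therefore cannot compensate for too few determinants. Analyticity converts this local obstruction into a bound in $L_2$.

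### 6.1 Limitations

Analyticity cannot be dropped from Theorem 2.3, since dividing by a Vandermonde determinant gives a one-term representation almost everywhere. Activations with poles are covered only when the orbitals have no poles in the closed polydisc. On real inputs, our results concern exact representation and high-order Sobolev norms, and they say nothing about variational energies. We do not claim that $G$ is a Coulomb ground state, and we have not optimized constants.

## References

[1] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. arXiv:2206.01266.

[2] A. Zweig, J. Bruna. Towards antisymmetric neural ansatz separation. arXiv:2208.03264.

[3] R. Feynman, M. Cohen. Energy spectrum of the excitations in liquid helium. *Phys. Rev.* 102, 1956.

[4] D. Pfau, J. Spencer, A. Matthews, W. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research* 2, 2020.

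[5] J. Hermann, Z. Schätzle, F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nature Chemistry* 12, 2020.

[6] I. von Glehn, J. Spencer, D. Pfau. A self-attention ansatz for ab-initio quantum chemistry. arXiv:2211.13672.

[7] M. Bajdich, L. Mitas, L. Wagner, K. Schmidt. Pfaffian pairing and backflow wave functions for electronic structure quantum Monte Carlo methods. arXiv:cond-mat/0610850.

[8] J. Kim et al. Neural-network quantum states for ultra-cold Fermi gases. arXiv:2305.08831.

[9] N. Gao, S. Günnemann. Neural Pfaffians: solving many many-electron Schrödinger equations. arXiv:2405.14762.

[10] M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298.

[11] H. Ye, R. Li, Y. Gu, Y. Lu, D. He, L. Wang. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167.

[12] G. Carleo, R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476.

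[13] H. Huang, J. M. Landsberg, J. Lu. Geometry of backflow transformation ansatz for quantum many-body fermionic wavefunctions. arXiv:2111.10314.

[14] F. Wei, K.-W. Wu, Z. Liu, Z.-W. Liu. Robust exponential lower bounds for fermionic and bosonic Gaussian ranks. arXiv:2610.02172.

[15] O. Reardon-Smith. Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699.

[16] M. Haiman. Vanishing theorems and character formulas for the Hilbert scheme of points in the plane. *Invent. Math.* 149, 2002.

[17] A. Garsia, M. Haiman. A graded representation model for Macdonald's polynomials. *PNAS* 90, 1993.

[18] D. Rydh. A minimal set of generators for the ring of multisymmetric functions. *Ann. Inst. Fourier* 57, 2007.

[19] C. Chevalley. Invariants of finite groups generated by reflections. *Amer. J. Math.* 77, 1955.

# Appendices

## A Preliminaries

### A.1 Local Coefficients

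Fix distinct centers $a_1,\dots,a_n\in\mathbb C^D$. A *label* is a pair $s=(c,\alpha)\in[n]\times\mathbb N^D$. A *system of local coefficients* is a family of linear functionals $\lambda_s$ on polynomials in $D$ variables with the following property. For every polynomial $\psi$ there are scalars $\psi_{c,\gamma}$ such that, for all polynomials $u$,
$$\lambda_{c,\alpha}(\psi u)=\sum_{\beta\le\alpha}\psi_{c,\alpha-\beta}\,\lambda_{c,\beta}(u),\qquad\psi_{c,0}=\psi(a_c).\tag{2}$$
Here $\le$ is the coordinatewise order. Taylor coefficients at the centers are one example.

For a list $S=(s_1,\dots,s_N)$, put $\lambda_S=\lambda_{s_1}\otimes\dots\otimes\lambda_{s_N}$. If $F$ is antisymmetric, then $\lambda_S(F)$ is alternating in $S$, and so vanishes when a label repeats. For Slater determinants,
$$\lambda_S\big(\det[u_i(x_j)]\big)=\det[\lambda_{s_j}(u_i)].\tag{3}$$
We call $S$ *closed* if $(c,\alpha)\in S$ and $\beta\le\alpha$ imply $(c,\beta)\in S$. The *occupation* of $S$ records its number of entries at each center.

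### A.2 Pfaffian Expansion

Write $(f\wedge f')(x,y)=f(x)f'(y)-f'(x)f(y)$. For $g=\sum_qw_q\,f_q\wedge f_q'$, we have the classical expansion
$$\mathrm{Pf}_g=\sum_{|Q|=N/2}\Big(\prod_{q\in Q}w_q\Big)\Delta_Q,\tag{4}$$
where $\Delta_Q$ is the Slater determinant with consecutive rows $f_q,f'_q$ for $q\in Q$. Indeed, let $v_q=(f_q(x_j))_j$ and $v'_q=(f'_q(x_j))_j$. The matrix $[g(x_i,x_j)]$ represents the bivector $\omega=\sum_qw_q\,v_q\wedge v'_q$, and both sides of (4) compute $\omega^{N/2}/(N/2)!$.

## B Definition of the Hard Function $G$

Set
$$n=\lfloor N/121\rfloor,\qquad m=(N-120n)/2,\qquad r=1-N^{-6}.$$
Since $N\ge10^5$, we have $N/242\le m\le n/2+60\le 3n/5$.

### B.1 Möbius Transforms

For $c\in[n]$, let $\zeta_c=re^{2\pi ic/n}$ and $a_c=(\zeta_c,0,\dots,0)$. Define
$$b_c(z)=\frac{\zeta_c-z}{1-\bar\zeta_cz},\qquad\kappa_c(z)=\frac{\sqrt{1-r^2}}{1-\bar\zeta_cz}.$$
Writing a particle as $x=(z,w)\in\mathbb C\times\mathbb C^{D-1}$, put
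$$(U_cu)(x)=\kappa_c(z)\,u(b_c(z),w).$$
The map $b_c$ is an involution of the unit circle, with $|b_c'|=|\kappa_c|^2$ and $\kappa_c\cdot(\kappa_c\circ b_c)=1$. Hence $U_c$ is a unitary involution, and therefore self-adjoint. Define
$$e_{c,\alpha}=U_c(x^\alpha),\qquad\lambda_{c,\alpha}(u)=\langle u,e_{c,\alpha}\rangle=\langle U_cu,x^\alpha\rangle.$$
Thus $\lambda_{c,\alpha}(u)$ is a Taylor coefficient of $U_cu$ at the origin. We have $U_c(\psi u)=\psi(b_c(z),w)\,U_cu$ and $b_c(0)=\zeta_c$, so (2) holds.

### B.2 The Function $G$

We use only exponents $\alpha$ supported on the first two coordinates. Each center has $120$ *core* labels, with $|\alpha|<15$, and $16$ *shell* labels, with $|\alpha|=15$. Let $K$ be a list of all $120n$ core labels.

Split the shell at each center into eight ordered pairs, and write the resulting pairs as $(q^\uparrow,q^\downarrow)$ for $q\in[8n]$. For $A\subset[8n]$, let $A^\uparrow$ and $A^\downarrow$ list the corresponding labels in increasing order of $q$. Define
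$$E_S=\frac{\det[e_{s_i}(x_j)]}{\sqrt{N!}},\qquad G_0=\sum_{|A|=m}E_{(K,A^\uparrow,A^\downarrow)},\qquad G=\frac{G_0}{\|G_0\|}.$$
The sum has $T=\binom{8n}m\le2^{N/15}$ terms. For an antisymmetric polynomial $F$,
$$\langle F,E_S\rangle=\sqrt{N!}\,\lambda_S(F).\tag{5}$$

**Lemma B.1.** Let $S$ range over the $N$-element sets of core and shell labels, each in a fixed order. The Gram matrix of the $E_S$ has spectrum in an interval $[\sigma_-,\sigma_+]$ with $\sigma_-\ge1/2$ and $\sigma_+\le2\sigma_-$. Consequently, for all $F\in H^2$,
$$\|G_0\|^2\ge\sigma_-T,\qquad\sum_S|\langle F,E_S\rangle|^2\le\sigma_+\|F\|^2.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the $136n$ orbitals $e_s$. Orbitals at the same center are orthonormal. For $c\ne c'$, the Blaschke factors have modulus one on the circle, so
$$|\langle e_{c,\alpha},e_{c',\beta}\rangle|\le\int|\kappa_c||\kappa_{c'}|.$$
Suppose that $|z|=1$ and that $z$ has angular distance $\theta\in[\pi/n,\pi]$ from $\zeta_c$. Then
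$$|1-\bar\zeta_cz|^2\ge4r\sin^2(\theta/2)\ge2/n^2,$$
which gives $|\kappa_c(z)|\le nN^{-3}$. Every point of the circle is at angular distance at least $\pi/n$ from one of $\zeta_c,\zeta_{c'}$. The integral is therefore at most $nN^{-3}\int(|\kappa_c|+|\kappa_{c'}|)\le2nN^{-3}$.

Summing along a row gives $\|\Gamma-\mathrm{Id}\|_{op}\le272n^2N^{-3}\le\delta:=1/(50N)$. Up to conjugation by signs, the Gram matrix of the $E_S$ is the $N$th exterior power of $\Gamma$. So we may take $\sigma_\pm=(1\pm\delta)^N$. ∎

## C Lower Bound of Main Result

The next two lemmas hold for any system of local coefficients.

### C.1 Projection Lemma

**Lemma C.1.** Let $F$ be a determinant of polynomial backflow orbitals, and fix an occupation. There is a Slater determinant $\tilde F$ such that $\lambda_S(F)=\lambda_S(\tilde F)$ for every closed list $S$ with that occupation.

*Proof.* Let $a$ be a configuration with the prescribed number of particles at each center. Let $S$ be closed with this occupation, with entries $s_j=(c_j,\alpha_j)$. We may assume the entries are distinct, since otherwise both sides vanish.

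Let $H$ be an antisymmetric polynomial and $\psi$ a polynomial in $D$ variables. Apply (2) in the variable $x_j$ to $\lambda_S(\psi(x_j)H)$. Each term with $\beta\ne\alpha_j$ replaces $s_j$ by $(c_j,\beta)$. This label already occurs elsewhere in $S$, so the term vanishes. Therefore
$$\lambda_S(\psi(x_j)H)=\psi(a_{c_j})\lambda_S(H).$$
Summing over $j$ gives $\lambda_S(p_\alpha H)=p_\alpha(a)\lambda_S(H)$. The product $p_\alpha H$ is again antisymmetric, so iteration yields
$$\lambda_S(PH)=P(a)\lambda_S(H)\qquad\text{for every symmetric polynomial }P.\tag{6}$$

By (1) and linearity in the rows,
$$F=\sum_{\nu_1,\dots,\nu_N}\Big(\prod_iP_{\nu_i}(X)\Big)\det[u_{i\nu_i}(x_j)].$$
Apply (6) to each term and recombine. This proves the claim with $\tilde F=\det\big[\sum_\nu P_\nu(a)u_{i\nu}(x_j)\big]$. ∎

### C.2 Rank Lemma

**Lemma C.2.** Let $K$ be a list of $N-2m$ labels, and let $\mathcal A,\mathcal B$ be finite families of lists of $m$ labels. Suppose that the lists $(K,A,B)$, for $A\in\mathcal A$ and $B\in\mathcal B$, are all closed and have the same occupation. If $F$ is a sum of $L$ determinants of polynomial backflow orbitals, then
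$$\operatorname{rank}\big[\lambda_{(K,A,B)}(F)\big]_{A,B}\le L\binom{2m}m\le L\,4^m.$$

*Proof.* By Lemma C.1 and subadditivity of rank, it suffices to treat one Slater determinant $\det[u_i(x_j)]$. Put $v_s=(\lambda_s(u_i))_i\in\mathbb C^N$. By (3), the $(A,B)$ entry is the determinant of the vectors $v_s$ for $s\in(K,A,B)$.

If the vectors indexed by $K$ are dependent, the matrix is zero. Otherwise let $W$ be the quotient of $\mathbb C^N$ by their span, so that $\dim W=2m$. Up to a common scalar, the entry is
$$\Big(\bigwedge_{s\in A}[v_s]\Big)\wedge\Big(\bigwedge_{s\in B}[v_s]\Big)\in\Lambda^{2m}W\cong\mathbb C.$$
The matrix thus factors through $\Lambda^mW$, which has dimension $\binom{2m}m$. ∎

### C.3 Proof of Lower Bound

We return to the system of Appendix B. The *profile* of an $m$-element set $A\subset[8n]$ is $(m_1,\dots,m_n)$, where $m_c$ counts its pairs at center $c$. There are at most $\binom{n+m-1}m$ profiles. For $F\in\mathrm{BF}_L$, define the $T\times T$ matrix
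$$M_{AB}=\begin{cases}\langle F,E_{(K,A^\uparrow,B^\downarrow)}\rangle&\text{if $A$ and $B$ have the same profile,}\\0&\text{otherwise.}\end{cases}$$

Every list $(K,A^\uparrow,B^\downarrow)$ is closed, because it contains all the cores. Within one block, all lists have occupation $(120+2m_c)_c$. For polynomial orbitals, (5) and Lemma C.2 give
$$\operatorname{rank}M\le R:=L\,4^m\binom{n+m-1}m.$$
Analytic orbitals are uniform limits of polynomial backflow orbitals, and rank bounds persist under limits. So this bound holds for every $F\in\mathrm{BF}_L$.

Distinct pairs $(A,B)$ give distinct sets of labels. By Lemma B.1, the Frobenius norm satisfies $\|M\|_{\mathrm{Fr}}^2\le\sigma_+\|F\|^2$. Also $\operatorname{tr}M=\langle F,G_0\rangle$, and Cauchy–Schwarz on the singular values gives $|\operatorname{tr}M|^2\le R\|M\|_{\mathrm{Fr}}^2$. Hence
$$|\langle F,G\rangle|^2\le\frac{2R}T\|F\|^2.$$
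Using $m\le3n/5$, then $m\ge N/242$ and $N\ge10^5$, we obtain
$$\frac{2R}T=2L\prod_{i=0}^{m-1}\frac{4(n+i)}{8n-i}\le2L\Big(\frac78\Big)^{m}\le L\,e^{-N/2000}.$$
For $F\ne0$, the squared distance from $G$ to the line through $F$ is $1-|\langle F,G\rangle|^2/\|F\|^2$. The case $F=0$ is immediate. This proves the first part of Theorem 2.3. ∎

## D Upper Bound of Main Result

Split $K$ into $60n$ consecutive pairs $(s,s')$. Put $t=\epsilon/(2N)$ and
$$g_t=\sum_{(s,s')}e_s\wedge e_{s'}+t\sum_{q=1}^{8n}e_{q^\uparrow}\wedge e_{q^\downarrow}.$$
Each term in the expansion (4) of $\mathrm{Pf}_{g_t}$ selects $60n+m$ pairs. It therefore omits $i\ge0$ core pairs, uses $m+i$ shell pairs, and has weight $t^{m+i}$.

The terms with $i=0$ sum to $\eta\sqrt{N!}\,t^mG_0$, where $\eta=(-1)^{m(m-1)/2}$. The number of terms with a given $i$ is
$$\binom{60n}i\binom{8n}{m+i}\le(480n^2)^i\,T\le N^{2i}\,T.$$
Set $\gamma=\eta\,t^{-m}/(\sqrt{N!}\,\|G_0\|)$. By Lemma B.1,
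$$\|\gamma\,\mathrm{Pf}_{g_t}-G\|^2\le\frac{\sigma_+}{\sigma_-}\sum_{i\ge1}(Nt)^{2i}\le\epsilon^2.$$

Take $g=\gamma^{2/N}g_t$, for any choice of the root, so that $\mathrm{Pf}_g=\gamma\,\mathrm{Pf}_{g_t}$. The scale factor has modulus at most $1/t$. Each of the $136n$ orbitals costs $O(1)$ arithmetic operations and is bounded on the torus by $\sqrt2N^3$. This completes the proof of Theorem 2.3. ∎

## E Real Inputs

In this appendix the centers are distinct real points, and $\lambda_{c,\alpha}(u)=\partial^\alpha u(a_c)/\alpha!$. We write $\Phi_j(X)=(\phi_i(x_j;x_{-j}))_i$ for the $j$th column of a backflow determinant.

### E.1 Proof of Theorem 2.4(a)

Setting surplus coordinates to zero reduces the problem to $D\in\{2,3\}$. Take $k=2$ if $D=3$, and $k=5$ if $D=2$. Each center has six shell labels, with $|\alpha|=k$. It has $h$ core labels, with $|\alpha|<k$, where $h=4$ or $h=15$ respectively. Thus $N=(h+2)n$.

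**The target.** By Hermite interpolation, choose polynomials $f_s$ with $\lambda_{s'}(f_s)=\delta_{ss'}$ for all core and shell labels $s,s'$. Pair the $hn$ core labels arbitrarily, and pair the shell labels within each center. Let $g$ be the sum of $f_s\wedge f_{s'}$ over all these pairs.

Let $K$ list the core labels. Let $\mathcal A=\mathcal B$ consist of the $6^n$ lists whose $c$th entry is a shell label at center $c$. By (3) and (4), $\lambda_{(K,A,B)}(\mathrm{Pf}_g)$ equals $\pm1$ if $B$ lists the partners of $A$, and is zero otherwise. This matrix has rank $6^n$.

**Reduction to polynomials.** Let $a$ be a configuration with $h+2$ particles at each center. For an antisymmetric polynomial, each $\lambda_{(K,A,B)}$ is, up to sign, a Taylor coefficient at $a$ of total degree
$$d=n\Big(2k+\sum_{|\alpha|<k}|\alpha|\Big).$$

Consider a $C^k$ term $J\det\Phi$. Choose polynomial orbitals $\hat\phi_i$ with the same $k$-jets as $\phi_i$ at all points of $\{a_1,\dots,a_n\}^N$. Averaging over permutations of the last $N-1$ arguments makes them backflow orbitals and preserves these jets. We claim that, for generic $Y=(y_1,\dots,y_N)$,
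$$(J\det\Phi)(a+\tau Y)=J(a)\det\hat\Phi(a+\tau Y)+o(\tau^d)\qquad(\tau\to0).\tag{7}$$

Let $\Omega$ consist of the $h$ core exponents and two shell exponents. At each center, the square matrix $[y_j^\beta]$, indexed by the particles there and by $\beta\in\Omega$, is invertible for generic $Y$. So there are weights with $\sum_jw_j^\alpha y_j^\beta=\delta_{\alpha\beta}$ for $\alpha,\beta\in\Omega$. Since $\Omega$ contains every exponent of degree less than $k$, any polynomial $u$ satisfies
$$\sum_jw_j^\alpha\,u(a_c+\tau y_j)=O(\tau^{|\alpha|}).$$
By (1), the column $\sum_jw^\alpha_j\hat\Phi_j(a+\tau Y)$ is then $O(\tau^{|\alpha|})$. By Taylor's theorem, it differs from the same combination of the $\Phi_j$ by $o(\tau^k)$.

These column operations are invertible and independent of $\tau$. The exponents $|\alpha|$ are at most $k$ and sum to $d$ over all centers. Multilinearity gives $\det\hat\Phi=O(\tau^d)$ and $\det\Phi-\det\hat\Phi=o(\tau^d)$. Continuity of $J$ now gives (7).

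**Conclusion.** Suppose that $\mathrm{Pf}_g$ is a sum of $L$ terms of class $C^k$. By (7), some sum $\hat F$ of $L$ polynomial backflow determinants satisfies $(\hat F-\mathrm{Pf}_g)(a+\tau Y)=o(\tau^d)$ for generic $Y$. The two polynomials therefore have the same Taylor coefficients at $a$ through degree $d$. Lemma C.2, with $m=n$, gives $6^n\le L\,4^n$. ∎

### E.2 Proof of Theorem 2.4(b)

Let $Z$ be the subspace on which $x_{2c-1}=x_{2c}$ for all $c\le n$. It has codimension $nD$. For $X\in Z$ and $y_1,\dots,y_n\in\mathbb R^D$, obtain $X_\tau$ by adding $\tau y_c$ to $x_{2c}$ for each $c$. Define
$$\mathcal T_F(X)(y_1,\dots,y_n)=\lim_{\tau\to0}\tau^{-n}F(X_\tau).$$
A smooth antisymmetric $F$ vanishes at $X_\tau$ whenever some $y_c=0$. For such $F$, the limit is the mixed derivative $\prod_c(y_c\cdot\nabla_{x_{2c}})F(X)$.

For a $C^1$ term, the columns $\Phi_{2c}$ and $\Phi_{2c-1}$ are values of the same function at two arguments that differ by exchanging $x_{2c}$ and $x_{2c-1}$. Hence
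$$\Phi_{2c}(X_\tau)-\Phi_{2c-1}(X_\tau)=\tau M_cy_c+o(\tau),$$
where the matrix $M_c$ is independent of $y_1,\dots,y_n$. Subtract these columns, divide by $\tau^n$, and pass to the limit. The other $N-n$ columns tend to constant vectors, and we take the quotient by their span as in Lemma C.2. The limit has the form
$$\det[M_1'y_1,\dots,M'_ny_n],\qquad M'_c\in\mathbb C^{n\times D}.$$
Sums of $L$ such forms depend polynomially on $LDn^2<D^n$ parameters. They lie in a proper algebraic subset $\mathcal V$ of the $D^n$-dimensional space of multilinear forms, and $\mathcal V$ does not depend on $X$.

Fix $X_0\in Z$ with no further collisions. Prescribing the values and gradients of polynomial orbitals at its $N-n$ distinct points realizes each monomial $\prod_c(y_c)_{d_c}$ as $\mathcal T_\Delta(X_0)$ for a Slater determinant $\Delta$. So some antisymmetric polynomial $H$ has $\mathcal T_H(X_0)\notin\mathcal V$. Multiply $H$ by a smooth, symmetric, compactly supported cutoff equal to one near $X_0$. The result is not a sum of $L$ terms of class $C^1$.

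Finally, suppose that sums $F_j$ of $L$ smooth backflow determinants converge to $H$ in $W^{s,2}$. Since $s-n>nD/2$, the Sobolev trace theorem makes restriction from $W^{s-n,2}(\mathbb R^{D\times N})$ to $L_2(Z)$ continuous. Along a subsequence, $\mathcal T_{F_j}\to\mathcal T_H$ almost everywhere on $Z$. As $\mathcal V$ is closed, $\mathcal T_H\in\mathcal V$ almost everywhere. But by continuity $\mathcal T_H\notin\mathcal V$ on a neighborhood of $X_0$ in $Z$, a contradiction. ∎
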